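# Invariant approximate solutions without order consistency: a sharp threshold for generic smooth vector optimization problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

Miglierina, Molho, Patrone and Tijs proved that a solution map satisfying six axioms, among them translation and scale invariance, is either exact or trivial. We determine how much of this impossibility remains when one axiom, order consistency, is removed. We consider smooth problems with $n$ objectives on compact regions of $\mathbb R^d$.

For $d\ge n$ the impossibility persists for almost every problem. For $d<n$ it fails. We construct closed solution maps that satisfy the other five axioms and whose values, for almost every problem, form a base of neighbourhoods of the weakly efficient frontier. For the Pareto order they are invariant under independent increasing affine transformations of the objectives.

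These maps justify each rejection by comparing at most $3N+2$ alternatives, where $N=n(d+1)/(n-d)$. We prove that closed maps with the same properties must compare more than $N/4$.

**Key words:** vector optimization, approximate solution, axiomatization, scale invariance, genericity.

**MSC:** 90C29, 91B06, 14P10

## 1 Introduction

A von Neumann–Morgenstern utility function ([17]) has neither a preferred origin nor a preferred unit. The statement that an alternative is optimal up to $\varepsilon$ therefore has no intrinsic meaning, and one may ask whether any notion of approximate optimality has one.

For a single objective, a negative answer was given by Norde, Patrone and Tijs ([18]). Miglierina, Molho, Patrone and Tijs extended it to vector optimization ([15, Theorem 3.3]; see also [16]). They work with the set $S$ of attainable values, ordered by a cone $P$, and impose six axioms. Five of them involve only $S$, its subsets and its rescaled or translated copies. The sixth, order consistency, compares $S$ with $S-P$, a set which has interior points whatever $S$ may be.

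The standard notions of approximate solution ([4], [5], [13]), and their later unifications by co-radiant sets and improvement sets ([3], [6], [7]), use a tolerance tied to the scales of the objectives. They also share a logical form: a point is rejected by exhibiting a single better point. To our knowledge, no invariant notion satisfying Chernoff's axiom has been shown to approximate the frontier as they do.

We show that such a notion exists for almost all smooth problems exactly when there are more objectives than decision variables. A short piece of a smooth curve is nearly straight, and straightness can be measured without units. Accordingly, we judge a point by the *shape* of its set of improvements. Several alternatives must then be compared at once, and we determine how many, up to an absolute constant, for maps with closed graph.

In Section 2 we recall the axioms. We also define effective families of solution maps and the witness number of a map.

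In Section 3 we prove two impossibility results that do not use order consistency. The first concerns problems with $d\ge n$ variables. The second is a lower bound on the witness number of closed maps when $d<n$.

In Section 4 we study the shapes that appear when the image of a smooth map is magnified, possibly at a different rate along each axis. The image may be singular, and we do not classify its singularities. We show instead that, for almost every map, the limit shapes satisfy a polynomial equation which does not depend on the map and involves few points.

In Section 5 we turn this equation into a family of approximate solutions. Its witness number matches the lower bound up to a constant factor. Under the invariance axioms of [15], the match is asymptotically exact when $n-d\to\infty$ and $n-d=o(n)$.

Several ideas come from elsewhere. The generic study of Pareto optima goes back to Smale ([20]), and our "almost every" is a form of prevalence ([9]). Scale-free measures of flatness are familiar from [10], invariants of several points from [19], and interpolation determinants from [2]. For one fixed semialgebraic family, dimension bounds on Hausdorff limits are known (see [12]). Here the equation must be common to almost all smooth maps.

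## 2 Effective families of approximate solutions: axioms and examples

Throughout, $P\subset\mathbb R^n$ is a closed, convex, pointed cone with $\operatorname{int}P\ne\emptyset$, and $P^*$ is its positive polar. We write $\mathcal S$ for the collection of nonempty closed sets contained in some translate of $-P$. It includes all nonempty compact sets. For $S\in\mathcal S$, put
$$\operatorname{Max}S=\{x\in S:(x+P)\cap S=\{x\}\},\qquad \operatorname{WMax}S=\{x\in S:(x+\operatorname{int}P)\cap S=\emptyset\}.$$
Both sets are nonempty, since every functional in $\operatorname{int}P^*$ attains its maximum on $S$.

A *solution map* assigns to each $S\in\mathcal S$ a set $\sigma(S)\subset S$. The axioms of [15] are the following.

**NEM** (*non emptiness*) $\sigma(S)\neq\emptyset$.

**WAC** (*weak approximation consistency*) If $x\in\sigma(S)$, then $(x+P)\cap S\subset\sigma(S)$.

**OC** (*order consistency*) $\sigma(S)\subset\sigma(S-P)$.

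**CCA** (*Chernoff's choice axiom*) If $S_1\subset S_2$, then $\sigma(S_2)\cap S_1\subset\sigma(S_1)$.

**TI** (*translation invariance*) $\sigma(x+S)=x+\sigma(S)$ for $x\in\mathbb R^n$.

**MI** (*multiplication invariance*) $\sigma(\lambda S)=\lambda\sigma(S)$ for $\lambda>0$.

We shall use two further properties.

**UI** (*unit invariance*) $\sigma(AS)=A\sigma(S)$ for every positive diagonal matrix $A$ with $AP=P$.

**CL** (*closedness*) If compact sets $S_k$ converge to a compact set $S$ in the Hausdorff metric, $x_k\in\sigma(S_k)$ and $x_k\to x$, then $x\in\sigma(S)$.

Clearly UI implies MI. For $P=\mathbb R^n_+$, TI and UI together express the full von Neumann–Morgenstern invariance, in which each objective has its own origin and unit.

Neighbourhoods of subsets of $S$ are always taken relative to $S$.

**Definition 2.1** *A family $(\sigma_\varepsilon)_{\varepsilon>0}$ of solution maps is* effective *at a compact set $S$ if every $\sigma_\varepsilon(S)$ is a neighbourhood of $\operatorname{WMax}S$, and every neighbourhood of $\operatorname{WMax}S$ contains some $\sigma_\varepsilon(S)$.*

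**Definition 2.2** *The* witness number *$w(\sigma)$ is the least positive integer $k$ with the following property: whenever $x\in S\setminus\sigma(S)$, there is $F\subset S$ with at most $k$ elements such that $x\in F\setminus\sigma(F)$. If no such $k$ exists, $w(\sigma)=\infty$.*

Three examples illustrate these definitions.

1. (See [4].) Fix $u\in\operatorname{int}P$ and let $\sigma_\varepsilon(S)=\{x\in S:(x+\varepsilon u+\operatorname{int}P)\cap S=\emptyset\}$. These maps satisfy CL and all six axioms except MI, and their witness number is 2. The family is effective at every compact set. Hence any family effective at $S$ defines the same maximizing sequences in $S$ as this classical one.

2. Suppose that every $\sigma_\varepsilon$ satisfies all six axioms. By [15, Theorem 3.3], either $\sigma_\varepsilon(S)\subset\operatorname{WMax}S$ or $\sigma_\varepsilon(S)=S$. So the family is not effective at any connected compact $S$ with $S\ne\operatorname{WMax}S$.

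3. Accept $x$ when $x+\operatorname{int}P$ contains at most one point of $S$. This map satisfies all the properties above except OC, and it is neither exact nor trivial on finite sets. However, it equals $\operatorname{WMax}$ on connected sets. Merely escaping the conclusion of [15] thus does not produce an approximation.

We now describe the problems to be considered. A *region* is a nonempty compact set $X\subset\mathbb R^d$, $d\ge1$, which is the closure of its interior and a finite union of smooth submanifolds. Cubes and balls are regions. An objective $f\in C^\infty:=C^\infty(\mathbb R^d,\mathbb R^n)$ gives the problem $S=f(X)$. Let $Q_r\subset C^\infty$ be the space of polynomial maps of degree at most $r$.

**Definition 2.3** *A property holds for* almost every $f$ *if there is $r_0$ such that, for every $r\ge r_0$ and every $f_0\in C^\infty$, it holds for $f_0+q$ for Lebesgue almost every $q\in Q_r$.*

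The maps with such a property are dense for the $C^1$ norm on $X$. Taking $f_0=0$ shows that they include almost all polynomial maps of any sufficiently large degree. A finite conjunction of such properties is again one.

We shall often use Hermite interpolation: if $r\ge a(m+1)-1$, the derivatives of order at most $m$ of an element of $Q_r$ can be prescribed freely at any $a$ distinct points.

## 3 When does the impossibility survive without order consistency?

We begin with problems having at least as many variables as objectives.

**Proposition 3.1** *Let $d\ge n$ and let $X\subset\mathbb R^d$ be a region. For almost every $f$ the following holds. If $\sigma$ satisfies* CCA, TI *and* MI, *and $\sigma(f(X))$ contains a nonempty relatively open subset of $f(X)$, then $\sigma(K)=K$ for every nonempty compact $K$.*

**Proof.** For almost every $f$, the derivative $Df$ has rank $n$ at all rational points. The preimage in $X$ of the given open subset contains a rational interior point of $X$. Hence $\sigma(f(X))$ contains an interior point $x$ of $f(X)$.

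Let $y\in K$. For small $\lambda>0$ we have $x+\lambda(K-y)\subset f(X)$. By CCA, $x\in\sigma(x+\lambda(K-y))$. By TI and MI, $y\in\sigma(K)$. ■

**Remark 3.2** Let $S$ be compact and convex, and let $\sigma$ satisfy CCA, TI and MI. If $\sigma(S)$ is a neighbourhood of $\operatorname{WMax}S$, it contains a point of the relative interior of $S$. The argument above, with $K=S$, gives $\sigma(S)=S$. Thus even for $d<n$ a positive result must exclude some problems, such as affine objectives on a cube.

For the rest of this section let $d<n$, $X=[0,1]^d$, and
$$\ell=\Big\lfloor\frac{n}{n-d+1}\Big\rfloor .$$
Call $\sigma$ *tolerant* if the set
$$\mathcal D=\{f\in C^\infty:\ \sigma(f(X))\text{ is a neighbourhood of }\operatorname{Max}f(X)\}$$
is dense in $C^\infty$ for the $C^1$ norm on $X$.

Call a tuple $(y_1,\dots,y_m)$ of points, with repetitions allowed, *accepted* if $\sigma(\{y_1,\dots,y_m\})=\{y_1,\dots,y_m\}$. Under TI, MI and CL, the accepted $m$-tuples form a closed set, invariant under translations and positive dilations.

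Fix a unit vector $p\in\operatorname{int}P^*$. Put $H=\{v\in\mathbb R^d:v_d\ge0\}$ and $H_0=\{v\in\mathbb R^d:v_d=0\}$. The next lemma uses the fact that $\ell$ pieces of the boundary of $X$ can be mapped through one efficient point, in a way that survives perturbation.

**Lemma 3.3** *Let $\sigma$ be tolerant and satisfy* CCA, TI, MI *and* CL. *Let $L_1,\dots,L_\ell:\mathbb R^d\to\mathbb R^n$ be injective linear maps with $\langle p,L_\alpha v\rangle=-v_d$. Then every finite tuple of points of $\bigcup_\alpha L_\alpha(H)$ is accepted.*

**Proof.** Let $X_0$ be the relative interior of the facet $X\cap H_0$. Choose distinct $\theta_1,\dots,\theta_\ell\in X_0$. This is possible also for $d=1$, since then $\ell=1$. Choose a polynomial map $h:\mathbb R^d\to p^\perp$ with $h(\theta_\alpha)=0$ and $Dh(\theta_\alpha)v=L_\alpha v+v_dp$, and put
$$f_0(s)=h(s)-\Big(s_d+\prod_\alpha|s-\theta_\alpha|^2\Big)p .$$
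Then $f_0(\theta_\alpha)=0$ and $Df_0(\theta_\alpha)=L_\alpha$. At every other point of $X$ we have $\langle p,f_0\rangle<0$, and so $f_0\notin P$ there.

*Step 1. If $f$ is sufficiently $C^1$-close to $f_0$, and points $\theta'_\alpha\in X_0$ sufficiently close to $\theta_\alpha$ have a common image $x$ under $f$, then $x\in\operatorname{Max}f(X)$.*

If $v\in H$ and $L_\alpha v\in P$, then $\langle p,L_\alpha v\rangle\le0$. This forces $L_\alpha v=0$, and so $v=0$. By compactness there is $\eta>0$ with
$$\operatorname{dist}(L_\alpha v,P)\ge2\eta|v|\qquad(v\in H).$$
Choose open balls $B_\alpha$ centred at $\theta_\alpha$ on which $\|Df_0-L_\alpha\|<\eta/2$. For $f$ close to $f_0$ and $s\in B_\alpha\cap X$, we have $s-\theta'_\alpha\in H$ and
$$|f(s)-x-L_\alpha(s-\theta'_\alpha)|\le\eta|s-\theta'_\alpha| .$$
Hence $f(s)-x\notin P$ unless $s=\theta'_\alpha$. On the rest of $X$, the map $f_0$ stays at a positive distance from $P$, and $f-x$ is uniformly close to $f_0$. This proves the claim.

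*Step 2. There are $f_k\in\mathcal D$ converging to $f_0$ in $C^1$, and points $\theta^k_\alpha\to\theta_\alpha$ in $X_0$, with $f_k(\theta_1^k)=\dots=f_k(\theta_\ell^k)$.*

For $\ell=1$ this is the density of $\mathcal D$. Let $\ell\ge2$. Since $\ell(n-d+1)\le n$, there are injective maps $L'_\alpha$, arbitrarily close to $L_\alpha$, such that the sum of the spaces $L'_\alpha(H_0)^\perp$ is direct. A correspondingly small perturbation $\tilde f$ of $f_0$ satisfies $\tilde f(\theta_\alpha)=0$ and $D\tilde f(\theta_\alpha)=L'_\alpha$. Consider
$$X_0^\ell\ni(\theta'_1,\dots,\theta'_\ell)\longmapsto\big(\tilde f(\theta'_\alpha)-\tilde f(\theta'_1)\big)_{\alpha=2}^{\ell}.$$
A vector $(\xi_2,\dots,\xi_\ell)$ orthogonal to the range of its derivative at $(\theta_1,\dots,\theta_\ell)$ satisfies $\xi_\alpha\in L'_\alpha(H_0)^\perp$ and $\sum_\alpha\xi_\alpha\in L'_1(H_0)^\perp$. It is therefore zero, and the map is a submersion at that point.

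Consequently the map still has a zero nearby when $\tilde f$ is replaced by any sufficiently $C^1$-close map. We take this map in $\mathcal D$ and let $\tilde f\to f_0$.

*Step 3.* For large $k$, the common image $x_k$ is maximal by Step 1. Hence $\sigma(f_k(X))$ is a neighbourhood of $x_k$. Take $v_1,\dots,v_m\in H$ and indices $\alpha_1,\dots,\alpha_m$. By CCA, TI and MI, the tuple
$$\Big(\frac{f_k(\theta^k_{\alpha_j}+\lambda v_j)-x_k}{\lambda}\Big)_{j=1}^m$$
is accepted for all small $\lambda>0$. Let first $\lambda\to0$ and then $k\to\infty$. By CL, the tuple $(L_{\alpha_j}v_j)_j$ is accepted. ■

We can now prove the lower bound.

**Theorem 3.4** *Let $1\le d<n$, and let $\sigma$ be tolerant and satisfy* CCA, TI, MI *and* CL. *Then $\sigma(F)=F$ for every nonempty set $F$ with at most*
$$m=(d+1)\Big\lfloor\frac{n}{n-d+1}\Big\rfloor$$
*elements. In particular, either $w(\sigma)>m$ or $\sigma(S)=S$ for every $S\in\mathcal S$.*

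**Proof.** By CL it suffices to show that a dense set of $m$-tuples is accepted. Split $(y_1,\dots,y_m)$ into $\ell$ groups of $d+1$ points. We have $\ell(n-d)+1\le n$. Hence, outside a proper algebraic set of tuples, group $\alpha$ spans an affine $d$-plane with direction space $U_\alpha$, and the sum
$$U_1^\perp+\dots+U_\ell^\perp+\mathbb Rp$$
is direct.

By this independence, the $\ell$ planes have a common point $x$ at which $\langle p,x\rangle$ takes any prescribed value. Choose $x$ with $\langle p,x\rangle>\langle p,y_j\rangle$ for all $j$.

Since $p\notin U_\alpha^\perp$, there is an isomorphism $L_\alpha:\mathbb R^d\to U_\alpha$ with $\langle p,L_\alpha v\rangle=-v_d$. For $y_j$ in group $\alpha$ we then have $y_j-x\in L_\alpha(H)$. Lemma 3.3 and TI show that the tuple is accepted. ■

Since $m\ge2$, under these hypotheses no rule that rejects points by pairwise comparisons can be nontrivial. For $d=n-1$, more than $n\lfloor n/2\rfloor$ alternatives are needed.

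## 4 Geometry of limit shapes

Let $d<n$. We treat two groups of maps $y\mapsto Ay+b$ together. In $G_0$, the matrix $A$ is a positive multiple of the identity. In $G_1$, it is any positive diagonal matrix.

Let $G$ be either group. Let $\mathfrak g$ be the vector space of maps $y\mapsto By+\beta$, with $B$ scalar or diagonal respectively. Its dimension $\gamma$ is $n+1$ or $2n$. Put
$$c=\Big\lfloor\frac n{n-d}\Big\rfloor,\qquad M=\Big\lfloor\frac{\gamma(d+1)+nc}{n-d}\Big\rfloor+1 .\tag{1}$$
Then $c\le d+1$, $M\ge d+2$, and
$$M(n-d)>\gamma(d+1)+nc.\tag{2}$$
Let $Q=Q_{c(M+1)}$ and $Z=(\mathbb R^n)^M$. For $z=(z_1,\dots,z_M)\in Z$ define
$$\Delta_0(z)=\prod_{i=1}^n\prod_{j<l}(z_j-z_l)_i .$$

**Definition 4.1** *Let $f\in C^\infty$, and let $t\in(\mathbb R^d)^M$ have at most $c$ distinct entries. A point $z\in Z$ is a* limit shape *of $f$ at $t$ if there are $p_k\to0$ in $Q$, $t^k\to t$, $z^k\to z$ and $g_k\in G$ such that $\Delta_0(z^k)\neq0$ and*
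$$(f+p_k)(t^k_j)=g_kz^k_j\qquad(j=1,\dots,M).$$

The first lemma reduces the study of limit shapes to polynomial maps.

**Lemma 4.2** *Let $t^k\to t$ in $(\mathbb R^d)^M$ and $h\in C^\infty$. There is a bounded sequence $p_k\in Q_{M-1}$ with $p_k(t_j^k)=h(t_j^k)$ for all $j$. If the derivatives of $h$ of order at most $M-1$ vanish at every $t_j$, one can take $p_k\to0$.*

*Consequently, the limit shapes of $f$ at $t$ depend only on the derivatives of $f$ of order at most $M-1$ at the entries of $t$.*

**Proof.** We use Kergin interpolation ([11], [14]). For arbitrary nodes $a_1,\dots,a_M\in\mathbb R^d$, the polynomial
$$s\mapsto h(a_1)+\sum_{m=2}^{M}\int_{\lambda_j\ge0,\ \lambda_1+\dots+\lambda_m=1}D^{m-1}h\Big(\sum_{j\le m}\lambda_ja_j\Big)[s-a_1,\dots,s-a_{m-1}]\,d\lambda_2\cdots d\lambda_m$$
agrees with $h$ at the nodes. For nodes in a fixed ball, its coefficients are bounded by a constant times the $C^{M-1}$ norm of $h$ on that ball. This gives the first assertion.

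For the second, choose $\delta_k\to0$ with $\delta_k>\max_j|t^k_j-t_j|$. Let $\chi$ be a smooth function with compact support, equal to 1 on the unit ball. Put $\chi_k(s)=\sum_\theta\chi((s-\theta)/\delta_k)$, where $\theta$ runs over the distinct entries of $t$. For large $k$, the functions $\chi_kh$ and $h$ agree at the points $t^k_j$. By the formulas of Taylor and Leibniz, the $C^{M-1}$ norm of $\chi_kh$ is $O(\delta_k)$. It suffices to interpolate $\chi_kh$.

For the last assertion, apply the second to the difference of two maps with the same derivatives, and absorb the interpolants into the $p_k$ of Definition 4.1. ■

The next proposition is the main step of the construction.

**Proposition 4.3** *There are nonzero polynomials $\Theta$ on $Q$ and $\Delta$ on $Z$, with $\Delta$ divisible by $\Delta_0$, such that $\Theta(q)\Delta(z)=0$ whenever $z$ is a limit shape of $q\in Q$.*

**Proof.** Define
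$$\Gamma=\{(q,t,z)\in Q\times(\mathbb R^d)^M\times Z:\ \Delta_0(z)\neq0,\ \exists g\in G\ \ \forall j\ \ q(t_j)=gz_j\}.$$
Let $\Lambda$ be the part of $\operatorname{cl}\Gamma$ where $t$ has at most $c$ distinct entries. Thus $(q,t,z)\in\Lambda$ means that $z$ is a limit shape of $q$ at $t$. Both sets are semialgebraic.

By [1, §9.7], $\operatorname{cl}\Gamma$ has a finite partition into smooth semialgebraic strata, of which $\Gamma$ and $\Lambda$ are unions, satisfying Whitney's condition (a). This condition says that if points $y_k$ of one stratum converge to a point $y$ of a stratum $Y$, and their tangent spaces converge to $T$, then $T\supset T_yY$.

We claim that *at no point of a stratum $Y\subset\Lambda$ are both projections $Y\to Q$ and $Y\to Z$ submersions.*

The proposition follows from this claim. Indeed, by Sard's theorem, the critical values of these finitely many projections form null semialgebraic subsets of $Q$ and of $Z$. They lie in the zero sets of nonzero polynomials $\Theta$ and $\Delta$, and we may multiply $\Delta$ by $\Delta_0$.

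Suppose that both projections are submersions at $y=(q,t,z)\in Y$. Choose $y_k=(q_k,t^k,z^k)\to y$ in a single stratum of $\Gamma$, with tangent spaces $T_k\to T\supset T_yY$.

*Step 1: linearization.* On $\Gamma$, the element $g=(A,b)$ is a smooth function of $(q,t,z)$, because
$$A_{ii}=\frac{(q(t_1)-q(t_2))_i}{(z_1-z_2)_i},\qquad b=q(t_1)-Az_1 .$$
Let $A_k$ be the value of $A$ at $y_k$. Differentiating $q(t_j)=Az_j+b$, we find that every $(\dot q,\dot t,\dot z)\in T_k$ satisfies
$$A_k^{-1}\dot q(t^k_j)+A_k^{-1}Dq_k(t^k_j)\dot t_j=\dot z_j+\xi(z^k_j)\qquad(j=1,\dots,M)\tag{3}$$
for some $\xi\in\mathfrak g$ independent of $j$.

Choose an $(n-d)\times n$ matrix $\Pi_{k,j}$ with orthonormal rows which annihilates the range of $A_k^{-1}Dq_k(t^k_j)$. Together these matrices define a map $\Pi_k:Z\to V:=(\mathbb R^{n-d})^M$. Along a subsequence, $\Pi_k$ converges to a surjection $\Pi$. For $h\in C^\infty$ put
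$$R_kh=\big(\Pi_{k,j}A_k^{-1}h(t^k_j)\big)_j\in V,$$
and let
$$E_k=\big\{\big(\Pi_{k,j}\,\xi(z^k_j)\big)_j:\xi\in\mathfrak g\big\}\subset V .$$
Then $\dim E_k\le\gamma$, and (3) gives
$$R_k\dot q-\Pi_k\dot z\in E_k\qquad\text{for }(\dot q,\dot t,\dot z)\in T_k.\tag{4}$$

*Step 2: $R_k$ is bounded modulo $E_k$.* The projection $T\to Q$ is onto. Hence, for large $k$, the projections $T_k\to Q$ have uniformly bounded right inverses. By (4), there is a constant $C$ with
$$\operatorname{dist}(R_kh,E_k)\le C\|h\|\qquad(h\in Q).\tag{5}$$
The vector $R_kh$ depends only on the values $h(t^k_j)$. So Lemma 4.2 yields
$$\operatorname{dist}(R_kh,E_k)=O(1)\qquad\text{for each fixed }h\in C^\infty.\tag{6}$$

*Step 3: $R_k$ tends to zero modulo a larger space.* For each distinct entry $\theta$ of $t$, choose a smooth function $\chi_\theta$ equal to 1 near $\theta$, the supports being disjoint. Let $K$ be the space of maps $\sum_\theta\chi_\theta v_\theta$ with $v_\theta\in\mathbb R^n$. It has dimension at most $nc$.

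For $i=1,\dots,d$, let $D_{k,i}:V\to V$ multiply block $j$ by the scalar $(t^k_j-t_j)_i$. Then $D_{k,i}\to0$. Put
$$F_k=E_k+\sum_{i=1}^dD_{k,i}E_k+R_k(K),$$
so that $\dim F_k\le\gamma(d+1)+nc$.

Fix $h\in Q$. For each $\theta$, write $h(s)=h(\theta)+\sum_i(s-\theta)_i\,h_{\theta,i}(s)$ with polynomial maps $h_{\theta,i}$. Put $h_0=\sum_\theta\chi_\theta h(\theta)\in K$ and $h_i=\sum_\theta\chi_\theta h_{\theta,i}$. For large $k$,
$$R_kh=R_kh_0+\sum_{i=1}^dD_{k,i}R_kh_i .$$
By (6) we obtain
$$\operatorname{dist}(R_kh,F_k)\le\sum_{i=1}^d\|D_{k,i}\|\operatorname{dist}(R_kh_i,E_k)\longrightarrow0.\tag{7}$$

*Step 4: the contradiction.* Let $v\in V$. Since $T_yY\to Z$ and $\Pi$ are onto, there is $(\dot q,\dot t,\dot z)\in T$ with $\Pi\dot z=v$. Choose $(\dot q_k,\dot t_k,\dot z_k)\in T_k$ converging to it. By (4), (5) and (7),
$$\operatorname{dist}(v,F_k)\le|v-\Pi_k\dot z_k|+C\|\dot q_k-\dot q\|+\operatorname{dist}(R_k\dot q,F_k)\longrightarrow0 .$$
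Applying this to a basis of $V$, we get $F_k=V$ for large $k$. Hence $M(n-d)\le\gamma(d+1)+nc$, which contradicts (2). ■

To return to smooth maps we need two standard facts. Say that $\Omega\subset\mathbb R^a$ has *codimension at least $b$* if it is covered by countably many Lipschitz images of subsets of $\mathbb R^{a-b}$.

**Lemma 4.4** *Let $U$ be an open subset of a Euclidean space, and let $\Psi:U\times Q_r\to\mathbb R^a$ be a smooth submersion.*

1. *If $\Omega\subset\mathbb R^a$ is a smooth submanifold, then $\Psi(\cdot,q)$ is transverse to $\Omega$ for almost every $q$.*
2. *If $\Omega$ has codimension at least $\dim U+1$, then $\Psi(\cdot,q)$ misses $\Omega$ for almost every $q$.*

**Proof.** The first statement is the parametric transversality theorem ([8, Chapter 3]). For the second, the local form of a submersion shows that $\Psi^{-1}(\Omega)$ has codimension at least $\dim U+1$. Its projection to $Q_r$ then has codimension at least 1, and is null. ■

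**Proposition 4.5** *For almost every $f$, the polynomial $\Delta$ vanishes at all limit shapes of $f$.*

**Proof.** Fix $a\in\{1,\dots,c\}$, and let $U$ be the set of $a$-tuples of distinct points of $\mathbb R^d$. For $\theta\in U$, let $Jf(\theta)$ consist of $\theta$ together with the derivatives of $f$ of order at most $M-1$ at its entries.

Let $\Omega$ be the set of all $Jq(\theta)$ such that $q\in Q$ has a limit shape $z$ with $\Delta(z)\ne0$, at some $t$ having the same set of entries as $\theta$. This set is semialgebraic, hence a finite union of smooth submanifolds.

By Lemma 4.2 and Hermite interpolation, a map $f\in C^\infty$ has such a limit shape if and only if $Jf(\theta)\in\Omega$. In particular, by Proposition 4.3,
$$q\in Q,\quad Jq(U)\cap\Omega\ne\emptyset\quad\Longrightarrow\quad\Theta(q)=0.\tag{8}$$

For $r\ge c(M+1)$ and any $f_0$, the map $(\theta,q)\mapsto J(f_0+q)(\theta)$ is a submersion on $U\times Q_r$. By Lemma 4.4, for almost every $f$ the map $Jf$ is transverse to each of the submanifolds forming $\Omega$.

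Suppose that $Jf(\theta)\in\Omega$ for such an $f$. Choose $q\in Q$ with the same derivatives as $f$, up to order $M$, at the entries of $\theta$. Then $Jq$ meets one of these submanifolds transversally at $\theta$. Hence $Jq'$ meets $\Omega$ for every $q'\in Q$ near $q$. By (8), $\Theta$ vanishes on a nonempty open set, a contradiction. ■

## 5 An effective family of invariant approximate solutions

We keep the notation of Section 4 and fix a region $X\subset\mathbb R^d$. A weakly efficient point may admit improvements far away from it. We first show that typically there are few of them.

**Lemma 5.1** *For almost every $f$:*

1. *every point of $\mathbb R^n$ has at most $c$ preimages under $f$;*
2. *for every $x\in\operatorname{WMax}f(X)$, the set $X\cap f^{-1}(x+P)$ has at most $d+1$ elements.*

**Proof.** In both parts we write $f=f_0+q$, with $q\in Q_r$ and $r\ge2(d+2)$. Hermite interpolation then makes the maps $\Psi$ below submersions.

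1. On tuples $(t_0,\dots,t_c)$ of distinct points, let $\Psi=(f(t_j)-f(t_0))_{j=1}^c$. Since $(c+1)(n-d)>n$, we have $nc>(c+1)d$. By Lemma 4.4, $\Psi(\cdot,q)$ misses 0 for almost every $q$.

2. For $0\le m\le d$, let $\Omega_m$ be the set of pairs $(u,L)\in P\times\mathbb R^{n\times m}$ for which some unit vector $p\in P^*$ satisfies $\langle p,u\rangle=0$ and $p^{\mathsf T}L=0$.

   In this situation $u$ is the metric projection of $u-p$ on $P$. So $(u,p)$ is a Lipschitz function of the point $u-p$, which lies on the convex hypersurface $\{\operatorname{dist}(\cdot,P)=1\}$. Given $p$, the columns of $L$ range over $p^\perp$. Thus $\Omega_m$ is covered by countably many Lipschitz images with $(n-1)(m+1)$ parameters. It has codimension at least $m+1$.

   Cover $X$ by the images of countably many immersions $\varphi:\mathbb R^m\to X$, where $0\le m\le d$. Let $x\in\operatorname{WMax}f(X)$. Suppose that $u=f(\varphi(s))-x$ belongs to $P$, and put $L=D(f\circ\varphi)(s)$. We claim that $(u,L)\in\Omega_m$. If $u+Lv\in\operatorname{int}P$ for some $v$, then for small $\lambda>0$
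   $$f(\varphi(s+\lambda v))-x=(1-\lambda)u+\lambda\big(u+Lv+o(1)\big)\in\operatorname{int}P,$$
   which is impossible. So the affine space $u+L(\mathbb R^m)$ misses $\operatorname{int}P$, and a separating functional provides the required $p$.

   Now fix $d+1$ of the immersions, $\varphi_1,\dots,\varphi_{d+1}$, not necessarily different, with dimensions $m_j$. Let $U$ consist of the tuples $(t_0,s_1,\dots,s_{d+1})$ for which $t_0\in\mathbb R^d$ and the points $\varphi_j(s_j)$ are all distinct. Put
   $$\Psi=\big(f(\varphi_j(s_j))-f(t_0),\ D(f\circ\varphi_j)(s_j)\big)_{j=1}^{d+1}.$$
   The set $\prod_j\Omega_{m_j}$ has codimension at least $d+1+\sum_jm_j=\dim U+1$. Hence, for almost every $q$, the map $\Psi(\cdot,q)$ misses it for all choices of the immersions.

   For such $q$, if $x=f(t_0)$ is weakly maximal with $t_0\in X$, at most $d$ points of $X$ other than $t_0$ are mapped into $x+P$. ■

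Let $I=(0,1)^n$.

**Lemma 5.2** *For almost every $f$ the following holds. Let $x\in\operatorname{WMax}f(X)$, and let $t^k\to t$ in $X^M$ with $f(t_j)\in x+P$ for all $j$. If $g_k\in G$, and the tuples $z^k=(g_kf(t^k_j))_j$ lie in $I^M$ and converge to $z$, then $\Delta(z)=0$.*

**Proof.** Take $f$ as in Proposition 4.5 and Lemma 5.1, and suppose that $\Delta(z)\ne0$. Then $\Delta_0(z)\neq0$, and $\Delta_0(z^k)\ne0$ for large $k$.

If all the points $f(t_j)$ coincide, then $t$ has at most $c$ distinct entries. Hence $z$ is a limit shape of $f$, contrary to Proposition 4.5.

Otherwise, two of the points $f(t_j)$ differ in some coordinate $i$. Since $z^k\in I^M$, the factor by which $g_k$ multiplies this coordinate stays bounded. By Lemma 5.1, $t$ has at most $d+1<M$ distinct entries, so $t_j=t_l$ for some $j\ne l$. It follows that $(z_j-z_l)_i=0$, contrary to $\Delta_0(z)\ne0$. ■

For $S\in\mathcal S$ and $x\in S$, define the error
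$$e(S,x)=\sup\big\{|\Delta(gy_1,\dots,gy_M)|:\ g\in G,\ \ y_j\in S\cap(x+\operatorname{int}P),\ \ gy_j\in I\big\},\tag{9}$$
with $\sup\emptyset=0$. Put
$$\sigma_\varepsilon(S)=\{x\in S:e(S,x)\le\varepsilon\}.$$
These maps are defined on the whole of $\mathcal S$. They depend on $n$, $d$, $P$ and $G$, but not on $X$ or $f$. We come to the main result.

**Theorem 5.3** *Let $1\le d<n$. Every $\sigma_\varepsilon$ satisfies* NEM, WAC, CCA, TI, MI *and* CL, *and $w(\sigma_\varepsilon)\le M+1$. If $G=G_1$, it also satisfies* UI. *For every region $X\subset\mathbb R^d$ and almost every $f$, the family $(\sigma_\varepsilon)_{\varepsilon>0}$ is effective at $f(X)$.*

**Proof.** *The axioms.* The error vanishes on $\operatorname{WMax}S$, which gives NEM. The set $S\cap(x+\operatorname{int}P)$ shrinks when $x$ increases in the order or when $S$ shrinks. This gives WAC and CCA. Since the supremum runs over the group $G$, we have $e(gS,gx)=e(S,x)$ for every $g\in G$ whose linear part maps $P$ onto itself. This gives TI and MI, and UI when $G=G_1$.

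If $e(S,x)>\varepsilon$, there are $g,y_1,\dots,y_M$ as in (9) with $|\Delta(gy_1,\dots,gy_M)|>\varepsilon$. Then $x$ is already rejected in $\{x,y_1,\dots,y_M\}$, so $w(\sigma_\varepsilon)\le M+1$. This inequality and the conditions $y_j\in x+\operatorname{int}P$, $gy_j\in I$ persist under small displacements of $x$ and the $y_j$. This gives CL.

*Each $\sigma_\varepsilon(S)$ is a neighbourhood of the frontier.* Let $f$ be as in Lemma 5.2 and $S=f(X)$. Suppose that $x_k\to x\in\operatorname{WMax}S$ and $e(S,x_k)>\varepsilon$. Choose $t^k\in X^M$ and $g_k\in G$ such that
$$f(t^k_j)\in x_k+\operatorname{int}P,\qquad z^k=(g_kf(t^k_j))_j\in I^M,\qquad|\Delta(z^k)|>\varepsilon .$$
Along a subsequence, $t^k\to t$ and $z^k\to z$. Then $f(t_j)\in x+P$ and $|\Delta(z)|\ge\varepsilon$, contrary to Lemma 5.2.

*These neighbourhoods form a base.* In each open ball $B\subset\mathbb R^d$ with rational centre and radius, fix distinct points $t^B_1,\dots,t^B_M$. Let $g\in G$ have rational coefficients. For $r\ge M-1$ and any $f_0$, the function
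$$q\mapsto\Delta\big(g(f_0+q)(t^B_1),\dots,g(f_0+q)(t^B_M)\big)$$
is a nonzero polynomial on $Q_r$, by interpolation. Hence almost every $f$ satisfies $\Delta\big((gf(t^B_j))_j\big)\ne0$ for all these countably many pairs $(B,g)$.

Take such an $f$, and let $x\in S\setminus\operatorname{WMax}S$. The set $X\cap f^{-1}(x+\operatorname{int}P)$ is nonempty and relatively open in $X$, so it contains one of the balls $B$. Choosing a rational $g$ with $gS\subset I$, we obtain $e(S,x)>0$.

Thus the nested sets $\sigma_\varepsilon(S)$, which are compact by CL, have intersection $\operatorname{WMax}S$. Every neighbourhood of $\operatorname{WMax}S$ therefore contains one of them. ■

We now compare the construction with the lower bound. Consider the families of maps that satisfy NEM, WAC, CCA, TI, MI and CL, and that are effective at $f([0,1]^d)$ for almost every $f$. Let $\kappa(n,d)$ be the least value of $\sup_\varepsilon w(\sigma_\varepsilon)$ among them. Let $\kappa^*(n,d)$ be the least value when UI is also required. The bounds below hold for every cone $P$ as in Section 2.

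**Corollary 5.4** *Such families exist if and only if $d<n$. In that case, with $N=n(d+1)/(n-d)$,*
$$\frac N4\le(d+1)\Big\lfloor\frac n{n-d+1}\Big\rfloor<\kappa(n,d)\le\kappa^*(n,d)\le3N+2 .$$
*Moreover, $\kappa(n,d)/N\to1$ when $n-d\to\infty$ and $(n-d)/n\to0$.*

**Proof.** Let $X=[0,1]^d$. The maps $f$ with $\operatorname{WMax}f(X)\ne f(X)$ form a nonempty open set. Hence each family under consideration is effective at one such $f(X)$, and some member of it rejects a point of a compact set.

For $d\ge n$ this contradicts Proposition 3.1. For $d<n$ that member is tolerant, and Theorem 3.4 gives the strict inequality. The first inequality follows from $\lfloor a\rfloor\ge a/2$ for $a\ge1$, and from $n-d+1\le2(n-d)$.

Theorem 5.3 with $G=G_1$ gives existence. Since $\gamma=2n$ and $c\le d+1$, formula (1) gives $M+1\le3N+2$.

With $G=G_0$ we obtain instead
$$\frac{n-d}{n}\Big\lfloor\frac n{n-d+1}\Big\rfloor<\frac{\kappa(n,d)}N\le1+\frac1n+\frac{n}{(n-d)(d+1)}+\frac2N .$$
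Both sides tend to 1 in the stated range. ■

In particular, $\kappa$ and $\kappa^*$ have order $d$ when $d\le n/2$, and order $n^2$ when $n-d$ is bounded.

The polynomial $\Delta$ was obtained from a stratification. At the price of a larger witness number, it can be replaced by a familiar determinant which serves all $d<n$ at once. For an integer $D$, put $M'=\binom{n+D}{n}$ and
$$\mathcal V_D(z_1,\dots,z_{M'})=\det\big(z_j^{\,\beta}\big)_{1\le j\le M',\ |\beta|\le D},$$
where $z^\beta$ runs over the monomials of degree at most $D$.

**Corollary 5.5** *For each $n\ge2$ there is $D_0$ such that the following holds for $D\ge D_0$. Define $\sigma_\varepsilon$ through (9), with $G=G_1$ and with $(M',\mathcal V_D)$ in place of $(M,\Delta)$. These maps satisfy* NEM, WAC, CCA, TI, UI *and* CL. *For every $d<n$, every region $X\subset\mathbb R^d$ and almost every $f$, they form an effective family at $f(X)$.*

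**Proof.** Let $D_0$ be the largest degree of the polynomials $\Delta$ obtained for $G=G_1$ and $d=1,\dots,n-1$. The proof of Theorem 5.3 uses only that $\Delta$ is a nonzero polynomial satisfying Lemma 5.2. Since $\mathcal V_D\not\equiv0$, it remains to check the conclusion of that lemma for $\mathcal V_D$.

Let $(z_1,\dots,z_{M'})$ be a limit as in Lemma 5.2, now with $M'$ points, and let $F$ be the set of its entries. Applying the lemma to every selection of $M$ indices, with repetitions allowed, we see that $\Delta$ vanishes on $F^M$.

If $\mathcal V_D(z_1,\dots,z_{M'})\ne0$, every polynomial of degree at most $D$ that vanishes on $F$ is zero. Applying this to the $M$ arguments of $\Delta$, one after another, gives $\Delta\equiv0$, a contradiction. ■
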